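# On optimal tradeoffs in multiagent ski rental with two predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiagent ski-rental problem of Istrate, Bonchiș and Bogdan, agents pledge money towards a group license of price $B$. Each agent has one predictor for its own active time and one for the pledges of the others. Assuming that the second predictor is perfect, those authors gave a deterministic algorithm trading consistency for robustness.

We determine the optimal tradeoff in their setting **exactly, for every behavior of the other agents, for deterministic and for randomized algorithms**. We then let both predictors fail. On inputs of nonzero optimal cost, we determine the worst-case Pareto frontier of all four resulting competitive ratios, up to additive constants. On it, the product of consistency and robustness is essentially $B$ for deterministic algorithms. Randomization lowers it to $B/2$, and to $B/4$ for robustness against self-mispredictions only. We also give matching bounds for predictions with bounded error.

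## 1 Introduction

An online algorithm with predictions is usually judged by its *consistency*, the competitive ratio under correct predictions, and its *robustness*, the ratio under arbitrary ones. Ski rental with a fixed price is well understood from this point of view. Its optimal randomized ratio is due to Karlin et al. [KMMO94]. Tradeoffs were given in [PSK18] and matched by lower bounds in [ADJ+20, WZ20]. Later work considers *prediction-specific optimality* [LCL25], *distributional predictions* [CD26, KF26] and, for other problems, *prescribed error profiles* [ADEL24]. Related variants have *several lease options* [LPR08], *fluctuating rents* [Bie09], or *an evenly shared group pass* [WSB+25].

Istrate, Bonchiș and Bogdan [IBB24, IBB25] introduced a version in which agents pool their money. A single agent then faces a sequence $p$ of varying prices, namely the amounts that the others leave unpledged. Suppose that $p$ is predicted perfectly, and let $c_{OPT}(p)$ be the best deterministic ratio without self-predictions. The main result of [IBB25], Theorem 6 there, gives for each $\lambda\in(0,1]$ a deterministic algorithm of robustness $\lambda-1+c_{OPT}(p)/\lambda$. Its consistency is bounded only in terms of the days on which it chooses to buy, and it is not shown to be optimal. Randomized algorithms and imperfect others' predictors are left open. We know of no later work that settles these questions.

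**Our Contributions.** We address the following questions:

- What is the best consistency compatible with a given robustness, and how much does randomization help?
- What can be guaranteed when the others' predictor may also be wrong?

Our answers, partly summarized in Table 1, are these:

- With perfect others' predictions, we give **the exact deterministic and randomized tradeoffs for every $p$** (Theorems 1 and 2). The consistency can be better than that of the algorithm in [IBB25] by a factor of about $\sqrt B$.
- With two imperfect predictors, we determine **the worst-case frontier of all four competitive ratios**, up to additive constants (Theorem 3). For each consistency, a single algorithm minimizes the other three ratios simultaneously.
- For every fixed pair of predictions, a greedy rule meets **any targets that a deterministic algorithm can meet** (Theorem 4).
- We define an error parameter covering both predictors, and find **the optimal tradeoff for each error tolerance**, up to additive constants (Theorem 5).

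Several ideas come from earlier work. Increasing the purchase probability as fast as the competitive ratio permits is a standard technique [KMMO94, LPR08]. The robust deterministic purchase days were listed in [IBB24]. Our deterministic rule in Section 4, and its product-form tradeoff, are analogues of reservation-price rules for one-max search [EFKT01, SLH+21]. Error-tolerant consistency and the greedy treatment of performance targets appear, for other problems, in [LCL25, ADEL24].

**Outline.** Section 2 fixes the model. Section 3 treats perfect others' predictions, Section 4 two imperfect predictors, and Section 5 bounded errors. Sections 6 and 7 discuss limitations and open problems. All proofs are in the Supplemental Material.

*Table 1: The worst-case Pareto frontier, up to an additive constant in each entry (Theorem 3).*

| Self-predictor | Others' predictor | Ratio | Deterministic, $1\le c\le\sqrt B$ | Randomized, $1\le c\le\sqrt{B/2}$ |
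|---|---|---|---|---|
| perfect | perfect | $C$ | $c$ | $c$ |
| pessimal | perfect | $R$ | $B/c$ | $\max(c,B/(4c))$ |
| perfect | pessimal | $S$ | $B/c$ | $B/(2c)$ |
| pessimal | pessimal | $U$ | $B/c$ | $B/(2c)$ |

## 2 Preliminaries

As in [IBB25], we take the perspective of one agent.

**Definition 1.** Fix an integer $B\ge2$. An *input* consists of an active time $T\ge1$ and prices $p_t\in\{0,\dots,B\}$ for $t\geq 1$, with $p_1\ge1$. On day $t$ the agent pledges $w_t\in\{0,\dots,B\}$. If $w_t\ge p_t$, it pays $w_t$ and has no further costs. Otherwise the pledge is void and the agent pays a rent of $1$. Thus, if $\tau$ is the first day with $w_\tau\ge p_\tau$ (possibly $\tau=\infty$), the cost is $\tau-1+w_\tau$ when $\tau\le T$, and $T$ otherwise.

Put $P_t=t-1+p_t$ and $M=\min_tP_t$, so that $1\le M\le B$. The offline optimum is
$$z=\min(T,M).$$

An algorithm receives predictions $\widehat T,\widehat p$, from which $\widehat M,\widehat z$ are computed in the same way. It observes only whether its pledges succeed. For fixed predictions, a deterministic algorithm is therefore a pledge sequence, and a randomized algorithm is a distribution on pledge sequences. The input is independent of the random choices. A *ratio* is an expected cost divided by $z$, with no additive constant allowed.

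**Definition 2.** The four competitive ratios of an algorithm are the suprema of its ratio over all inputs and predictions such that:

- $p=\widehat p$ and $T=\widehat T$, for the ratio $C$;
- $p=\widehat p$, for the ratio $R$;
- $T=\widehat T$, for the ratio $S$;
- no condition is imposed, for the ratio $U$.

Clearly $1\le C\le R,S\le U$. We write $p^{(m)}=(m,B,B,\dots)$ for $1\le m\le B$.

**Observation 1.** The condition $p_1\ge1$ removes exactly the inputs with $z=0$. With perfect others' predictions these inputs are trivial, so Section 3 is in the model of [IBB25]. With imperfect ones they rule out any tradeoff: a finite $S$ would force $w_1=0$, and then $p^{(1)}$ would give $C\ge B$. Such inputs are responsible for the lower bound $B+1$ in [IBB25, Theorem 1], which our results do not contradict. Excluding them is equivalent to comparing costs with $\max(z,1)$.

## 3 Optimal Tradeoffs for Perfect Others' Predictions

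Fix a known sequence $p$. In this section consistency and robustness mean $C$ and $R$ restricted to this sequence. We write $C_{det}(p,R)$ and $C_{rand}(p,R)$ for the least consistency of an $R$-robust deterministic or randomized algorithm.

For $1\le t\le M$, let $Q_t=\min_{i\ge t}P_i$, and let $d_t$ be the first day $i\ge t$ attaining this minimum. Then $M=Q_1\le\dots\le Q_M$. *Option $t$* pledges $0$ before day $d_t$ and $p_{d_t}$ on that day.

### 3.1 Deterministic Algorithms

**Theorem 1.** *For $R\ge1$, let $D=\{1\le t\le M:Q_t\le Rt\}$. An $R$-robust deterministic algorithm exists if and only if $D\neq\emptyset$. In that case*
$$C_{det}(p,R)=\frac{Q_{\min D}}{\max D},$$
*and Algorithm 1 attains this value.*

> **Algorithm 1.** If $\widehat T<\max D$, play option $\max D$. Otherwise play option $\min D$.

In particular, $c_{OPT}(p)=\min_{t\le M}Q_t/t$. With $R=\lambda-1+c_{OPT}(p)/\lambda$, Algorithm 1 has the robustness guarantee of [IBB25, Theorem 6] and the best deterministic consistency compatible with it. The gain can be large.

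**Example 1.** Let $m\ge3$, $B=m(m-1)$, $p=p^{(m)}$ and $\lambda=1/2$. Then $c_{OPT}(p)=m-1/m$, so the robustness guarantee of [IBB25] exceeds $m$. For large $\widehat T$, their algorithm buys no earlier than day $\lceil m/2\rceil\geq2$. Its consistency therefore exceeds $B/m=m-1$. Algorithm 1 with $R=m$ has $\min D=1$ and $\max D=m$. It is $m$-robust and $1$-consistent.

### 3.2 Randomized Algorithms

Define the *effective prices* $q_t=Q_t-t+1$, and set
$$\pi_t=\prod_{i=1}^t\Big(1-\frac1{q_i}\Big),\qquad \pi_0=1,\qquad \rho(p)=\frac1{1-\pi_M}.$$
Since $q_t\ge M-t+1$, we have $\pi_t>0$ for $t<M$.

Given $R\geq1$, put $G_t=(R-1)(1/\pi_t-1)$ for $0\le t<M$, and $G_M=\infty$. Define the piecewise linear function
$$J(\theta)=\int_0^\theta Q_{t(\xi)}\,d\xi,\qquad\text{where }t(\xi)=\min\{t\geq1:G_t\ge\xi\}.$$
Let $\theta_M=1$. For $1\le k<M$, let $\theta_k$ be the least $\theta\in[0,1]$ such that
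$$J(\theta)+(1-\theta)Q_{k+1}\le R\big(k+q_{k+1}(1-\pi_M/\pi_k)\big).\tag{1}$$
Informally, $\theta_k$ is the least probability of buying by day $k$ that still allows the agent to stay robust afterwards.

For numbers $x_1,x_2,\ldots\ge0$, write
$$F_t=\sum_{i\le t}x_i,\qquad A_t=\sum_{i\le t}x_iQ_i+t(1-F_t).$$

> **Algorithm 2.** Let $k=\min(\widehat T,M)$. For $t=1,\dots,M$, choose the largest $x_t\geq0$ satisfying $A_t\le Rt$ and the following cap: $F_t\le\theta_k$ if $t\le k$, and $F_t\le1$ if $t>k$. Play option $t$ with probability $x_t$.

**Theorem 2.** *An $R$-robust randomized algorithm exists if and only if $R\ge\rho(p)$. In that case all $\theta_k$ exist, Algorithm 2 is well defined and $R$-robust, and it attains*
$$C_{rand}(p,R)=\max_{1\le k\le M}\frac{J(\theta_k)+k(1-\theta_k)}{k}.$$

**Example 2.** For the fixed price $B$ we have $M=q_t=B$. Hence $\rho(p)=1/(1-(1-1/B)^B)$, the ratio of [KMMO94]. As $B\to\infty$, the term $k=M$ tends to $R\ln\frac R{R-1}$, the bound of [WZ20].

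## 4 Multiagent Ski Rental with Two Imperfect Predictors

A pledge that exactly matches a predicted price fails if that price is off by one. We therefore use a different building block.

**Definition 3.** For an integer $X\ge1$, the algorithm $\mathrm{Level}(X)$ pledges $\min(B,X-t+1)$ on each day $t\le X+1$, and $B$ afterwards.

For $0<\alpha\le\beta$ and an integer $m\ge1$, let $Y(\alpha,\beta,m)$ be a positive random variable with
$$\Pr[Y\le y]=\begin{cases}\min(1,\alpha y/B),&0\le y<m,\\ \min(1,\beta y/B),&y\ge m.\end{cases}$$
Its mean is
$$\Phi(\alpha,\beta,m)=\int_0^m(1-\alpha y/B)^+dy+\int_m^\infty(1-\beta y/B)^+dy,$$
which lies between $B/(2\beta)$ and $B/(2\alpha)$.

### 4.1 The Worst-Case Frontier

> **Algorithm 3** (parameter $1\le c\le\sqrt B$). Run $\mathrm{Level}(X)$ with $X=\lfloor\min(B/c,\max(c,\widehat z))\rfloor$.

> **Algorithm 4** (parameter $1\le c\le\sqrt{B/2}$). Let $r=\max(c,B/(4c))$ and $s=B/(2c)$.
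> - If $\widehat z\ge r-c$, draw $Y=Y(c,s,\widehat M)$ and let $X=\lceil Y\rceil$.
> - Otherwise, draw $Y=Y(r,s,\widehat M)$ and let $X=\max(\widehat z,\lceil Y\rceil)$.
>
> Run $\mathrm{Level}(X)$.

**Theorem 3.**

*(a) Algorithm 3 has $C\le c+1$ and $R,S,U\le B/c+1$. Every deterministic algorithm satisfies*
$$C(R+1)\ge B,\qquad (C+1)S\ge B.$$

*(b) Algorithm 4 has $C\le c+4$, $R\le r+3$ and $S,U\le s+2$. Every randomized algorithm satisfies*
$$C(4R+2)\ge B,\qquad(2C+1)S\ge B.$$

*(c) For every deterministic algorithm there is a $c$ such that each of the four ratios of Algorithm 3 is at most the corresponding ratio of that algorithm plus $2$. The same holds for randomized algorithms and Algorithm 4, with $5$ in place of $2$.*

Thus, in the worst case, protection against a wrong others' predictor is essentially free for deterministic algorithms. For randomized ones it costs a factor of up to $2$. We also obtain the input-independent consistency bound that [IBB25] lacks.

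**Corollary 1.** *Let $B\ge4$. With absolute constants in the error terms,*
$$\sup_pC_{det}(p,R)=\frac BR+O(1)\quad\text{for }R\ge\sqrt B+1,$$
$$\sup_pC_{rand}(p,R)=\frac B{4R}+O(1)\quad\text{for }R\ge\frac{\sqrt B}2+3.$$

### 4.2 Optimality for Fixed Predictions

Particular predictions may allow much better ratios than the worst case. Fix the predictions. A *budget* is any function $\kappa(p,T)$, and an algorithm *respects* it if its cost is at most $\kappa(p,T)$ on every input.

Given $w_1,\dots,w_{t-1}$, call $p$ *alive* on day $t$ if $p_i>w_i$ for all $i<t$. Call a pledge $w$ *safe* if $t-1+w\le\kappa(p,T)$ for all $T\ge t$ and all alive $p$ with $p_t\le w$.

> **Algorithm 5.** Each day, make the largest safe pledge.

**Theorem 4.** *If some deterministic algorithm respects $\kappa$, then Algorithm 5 is well defined and respects $\kappa$.*

*Suppose that $\kappa$ expresses finite targets $1\le C\le R,S\le U$ for the four ratios. Put $\mu_1=1$, and $\mu_t=\min(t-1,\min_{i<t}(i+w_i))$ for $t\geq2$. As long as $B$ has not been pledged, $w$ is safe on day $t$ if and only if $t-1+w$ is at most each of the following:*

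- *$U\mu_t$;*
- *$S\mu_t$, if $t\le\widehat T$;*
- *$R\min(t,\widehat M)$, if $\widehat p$ is alive and $w\ge\widehat p_t$;*
- *$C\widehat z$, if $\widehat p$ is alive, $w\ge\widehat p_t$ and $t\le\widehat T$.*

## 5 Interpolating between Perfect and Pessimal Predictions

We define the *error* of the two predictions to be $\max(z/\widehat z,\widehat z/z)$. It is at most $\eta$ whenever $T$ and all the $P_t$ are within a factor $\eta$ of their predicted values. Fix an integer tolerance $1\le\eta\le B$. Let $C_\eta$ be the supremum of an algorithm's ratio over all inputs and predictions with error at most $\eta$.

**Definition 4.** A pair $(c,u)$ with $1\le c\le u$ is *deterministically admissible* if $cu\ge B$ and $c\ge\min(\eta^2,\sqrt B)$. It is *randomly admissible* if $\Phi(c,u,\eta^2)\le c$.

**Theorem 5.** *The following hold in both the deterministic and the randomized setting.*

*(a) For every admissible pair $(c,u)$, some algorithm has $C_\eta\le c+2$ and $U\le u+2$.*

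*(b) For every algorithm with finite $U$, the pair $(C_\eta+1,U+1)$ is admissible.*

For deterministic algorithms, errors up to a factor $\sqrt c$ can therefore be tolerated at essentially no cost. Minimizing $c$ over admissible pairs gives the best possible $C_\eta$, up to an additive constant. It is $\min(\eta^2,\sqrt B)$ for deterministic algorithms. For randomized ones it is
$$\frac{2B\eta^2}{2B+\eta^4}\ \text{ if }\eta^4\le2B,\qquad\sqrt{B/2}\ \text{ otherwise}.$$

## 6 Limitations of our results

Theorems 1, 2 and 4 are exact. Theorems 3 and 5 lose additive constants in every coordinate, so they determine the leading constants only when the ratios grow with $B$. In Theorem 5 the tolerance is chosen in advance. The results of Sections 4 and 5 use the convention of Observation 1. We study one agent against oblivious prices, and we say nothing about equilibria or average-case performance.

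## 7 Conclusions and Further Directions

We have determined the optimal consistency–robustness tradeoffs of multiagent ski rental with a perfect others' predictor, and the worst-case tradeoffs without one. A randomized analogue of Theorem 4 remains open. It would also be interesting to know which equilibria arise when all agents use randomized best responses.

## A Supplemental Material. Proofs of Theoretical Results

### A.1 Proof of Theorem 1

We first reduce the problem to a finite game. For $1\le t,k\le M$, put $A(t,k)=Q_t$ if $t\le k$, and $A(t,k)=k$ otherwise. Let $T_k=k$ for $k<M$, and $T_M=Q_M$. The optimum for active time $T_k$ is $k$.

**Lemma 1.**

*(a) Option $t$ costs at most $A(t,z)$, for every $T$.*

*(b) For every pledge sequence there is a $t\le M$ such that, for all $k \le M$, its cost for active time $T_k$ is at least $A(t,k)$.*

*Proof.* (a) No day $f<d_t$ has price $0$. Such a day would satisfy $f-1=P_f\ge M\ge t$ and $P_f<d_t-1\le Q_t$, contradicting the definition of $Q_t$. So the option buys exactly on day $d_t$, if the agent is still active. If $T<t$, it costs $T=z$. If $T\ge t$, it costs either $Q_t$ or $T\le d_t-1\le Q_t$.

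(b) Let $\tau$ be the purchase day, and take $t=\min(\tau,M)$. If $\tau\le T_k$, then $t\le k$ and the cost is at least $P_\tau\ge Q_t$. If $\tau>T_k$, the cost is $T_k$. This equals $A(t,k)$: for $k<M$ because $t>k$, and for $k=M$ because $t=M$. ∎

Hence both the upper and the lower bounds may be proved in the following game. Given a prediction $k\leq M$, choose a possibly random $t$. Robustness requires $\mathbb E A(t,j)\le Rj$ for all $j\le M$. Consistency is the maximum over $k$ of $\mathbb EA(t,k)/k$.

A deterministic choice $t$ has worst ratio $Q_t/t$, so it is $R$-robust exactly when $t\in D$. Put $a=\min D$ and $b=\max D$. For $k<b$, the choice $b$ has ratio $1$. For $k\ge b$, the choice $a$ has ratio $Q_a/k\le Q_a/b$. Finally, for $k=b$, every $t\in D$ costs $Q_t\ge Q_a$. ∎

### A.2 Proof of Theorem 2

We use the game of Section A.1. A distribution $x$ on $\{1,\dots,M\}$ has expected cost $A_t$ at horizon $t$.

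**Step 1: a potential function.** For any $x_1,\dots,x_M\ge0$, with $A_0=F_0=0$, we have
$$A_t-A_{t-1}=1-F_{t-1}+(q_t-1)x_t.\tag{2}$$
Put
$$\sigma_t=Rt-A_t,\qquad y_t=R-1+F_t,\qquad h_t=\pi_{t-1}/q_t\ \ (1\le t\le M),\qquad h_{M+1}=0.$$
The $h_t$ are nonincreasing, because $h_{t+1}=h_t(q_t-1)/q_{t+1}$ and $q_{t+1}\ge q_t-1$ for $t<M$.

Equation (2) reads $\sigma_t-\sigma_{t-1}=q_ty_{t-1}-(q_t-1)y_t$. Define $\Psi_t=\pi_ty_t+h_{t+1}\sigma_t$. Multiplying by $h_t$ gives
$$\Psi_{t-1}=\pi_ty_t+h_t\sigma_t=\Psi_t+(h_t-h_{t+1})\sigma_t.\tag{3}$$
Also $\Psi_0=R-1$ and $\Psi_M=\pi_M(R-1+F_M)$.

For $1\le k<M$, multiply by $q_{k+1}/\pi_k$ and use $Q_{k+1}=k+q_{k+1}$. This shows that $\Psi_k\ge R\pi_M$ is equivalent to
$$\sum_{i\le k}x_iQ_i+(1-F_k)Q_{k+1}\le R\big(k+q_{k+1}(1-\pi_M/\pi_k)\big).\tag{4}$$

**Step 2: the lower bound.** Let $x$ be an $R$-robust distribution. Then all $\sigma_t\ge0$ and $F_M=1$, so (3) gives
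$$R-1\ge\Psi_t\ge R\pi_M\qquad\text{for all }t.$$
It follows that $R\ge\rho(p)$ and that (4) holds. It also follows that $\pi_ty_t\le R-1$, so $F_t\le G_t$ for all $t$.

For $\xi\in(F_{i-1},F_i]$ we therefore have $t(\xi)\le i$. As $Q$ is nondecreasing,
$$\sum_{i\le k}x_iQ_i\ge J(F_k).\tag{5}$$
For later use, note that (5) is an equality whenever $F_i=\min(G_i,\theta)$ for some $\theta$ and all $i\le k$. Indeed, in that case $t(\xi)=i$ on $(F_{i-1},F_i]$.

By (4) and (5), the value $\theta=F_k$ satisfies (1). By continuity, $\theta_k$ exists, and
$$\theta_k\le F_k\le G_k.\tag{6}$$
This also holds for $k=M$. The function $J(\theta)+k(1-\theta)$ is nondecreasing, since $Q_t\ge M\ge k$. Hence
$$A_k\ge J(\theta_k)+k(1-\theta_k).\tag{7}$$

**Step 3: the algorithm attains (7).** Let $R\ge\rho(p)$, and consider a $k$ for which $\theta_k$ exists. By (2) and $R\ge1$, the choice $x_t=0$ is always allowed. At each step, either the cap is reached, or else $q_t>1$ and $\sigma_t=0$.

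Let $t\le k$ and $t<M$. If the cap has not been reached before step $t$, then all earlier $\sigma_i$ vanish. By (3), $\pi_ty_t+h_t\sigma_t=R-1$, so $\sigma_t\ge0$ is equivalent to $F_t\le G_t$. By induction,
$$F_t=\min(G_t,\theta_k)\qquad(t\le k,\ t<M).\tag{8}$$

*The case $k=M$.* Suppose $F_M<1$. Then all $\sigma_t=0$ and $\pi_M>0$. So $R-1=\Psi_0=\Psi_M<R\pi_M$, contradicting $R\ge\rho(p)$. Thus $x$ is an $R$-robust distribution, and equality holds in (5) and (7). Applying Step 2 to this distribution shows that every $\theta_k$ exists and satisfies $\theta_k\le G_k$.

*The case $k<M$.* Now (8) gives $F_k=\theta_k$ and equality in (5). By (1), inequality (4) holds, that is, $\Psi_k\ge R\pi_M$. Suppose $F_M<1$. Then $\sigma_t=0$ for all $t>k$, and $\pi_M>0$. So $\Psi_k=\Psi_M<R\pi_M$, a contradiction. Again $x$ is an $R$-robust distribution with equality in (7).

Dividing (7) by $k$ and maximizing over $k$ completes the proof. ∎

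### A.3 Proof of Theorem 3

We start with four auxiliary results.

**Lemma 2.** *$\mathrm{Level}(X)$ costs at most $X$ if $X\ge z$, and at most $X+1+B\le z+B$ if $X<z$. It also always costs at most*
$$X\,\mathbf 1[X\ge M]+z+B\,\mathbf 1[X<z].$$

*Proof.* Suppose $X\ge M$. A day $i$ with $P_i=M$ satisfies $i\le X+1$ and $p_i\le\min(B,X-i+1)$. So some pledge succeeds by day $i$, provided the agent is still active. Whether or not it is, the cost is at most $X$.

Suppose $X<M$. No pledge succeeds on a day $t\le X+1$, since that would give $P_t\le X$. If $T\le X+1$, the cost is $T=z$. Otherwise the cost is $X+1+B$, and $z\ge X+1$. All the claims follow. ∎

For a random level, the lemma gives
$$\mathbb E\,\mathrm{cost}\le\mathbb EX+1+B\Pr[X<z],\tag{9}$$
$$\mathbb E\,\mathrm{cost}\le\mathbb E[X;X\ge M]+z+B\Pr[X<z].\tag{10}$$

**Lemma 3.** *Let $\eta\geq1$, $\eta^2\le c\le u$ and $cu\ge B$. Put $X=\lfloor\min(u,\max(c,\eta\widehat z))\rfloor$. Then $\mathrm{Level}(X)$ always has ratio at most $u+1$. Its ratio is at most $c+1$ when $\widehat z/\eta\le z\le\eta\widehat z$.*

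*Proof.* Suppose $X\ge z$. The ratio is at most $X/z\le u$. If $z\ge\widehat z/\eta$, it is also at most $\max(c,\eta^2)=c$.

Suppose $X<z$. Since $z$ is an integer, $z>\min(u,\max(c,\eta\widehat z))\ge c$. So the ratio is at most $1+B/z\le1+u$. If $z\le\eta\widehat z$, the same inequality forces $z>u$, and the ratio is at most $1+B/u\le1+c$. ∎

**Lemma 4.** *For $Y=Y(\alpha,\beta,m)$,*
$$\mathbb E\big[\lceil Y\rceil;\lceil Y\rceil\ge m\big]\le\max\Big(\frac B{4\alpha},\frac B{2\beta}\Big)+2.$$

*Proof.* Let $\Gamma=\mathbb E[Y;Y\ge m]$. If $m\ge B/\beta$, then $Y\le m$, and $\Gamma=m(1-\alpha m/B)^+\le B/(4\alpha)$.

If $m\le B/\beta$, then $Y$ has an atom of mass $(\beta-\alpha)m/B$ at $m$, and density $\beta/B$ on $(m,B/\beta)$. Hence
$$\Gamma=\frac B{2\beta}+\Big(\frac\beta2-\alpha\Big)\frac{m^2}B.$$
This expression is monotone in $m\in[0,B/\beta]$. It equals $B/(2\beta)$ at $m=0$. At $m=B/\beta$ it equals $m(1-\alpha m/B)\le B/(4\alpha)$. So $\Gamma\le\max(B/(4\alpha),B/(2\beta))$ in all cases.

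The expectation in the lemma is at most
$$\Gamma+\Pr[Y>m-1]+(m-1)\Pr[m-1<Y<m].$$
The last probability is at most $\alpha/B$, and it vanishes if $\alpha(m-1)\ge B$. So the last term is at most $1$. ∎

**Lemma 5.** *On $p^{(1)}$, every pledge sequence costs at least $w_1$, and $z=1$. On $(p^{(m)},T=B)$ we have $z=m$, and the cost is at least $B$ whenever $w_1<m$.*

*Proof.* On $p^{(1)}$, any positive first pledge is paid. On $p^{(m)}$, after a failed first pledge the agent either rents for $B$ days or pays $B$. ∎

**Part (a).** The upper bounds are Lemma 3 with $\eta=1$ and $u=B/c$. In all the lower bounds we take $\widehat T=B$. We may assume that the ratios appearing in each bound are finite.

Let $m=\lfloor R\rfloor+1$. If $m>B$, then $C(R+1)\ge B$ trivially. Otherwise take $p=\widehat p=p^{(m)}$. The input $T=1$ forces $w_1<m$. The input $T=B$ then gives $Cm\ge B$.

Next take $\widehat p=p^{(1)}$, so that $w_1\le C$. If $w_1=B$, the second bound is trivial. Otherwise the input $(p^{(w_1+1)},B)$ gives $S\ge B/(w_1+1)\geq B/(C+1)$.

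**Part (b), lower bounds.** Let $m=\lceil2R\rceil$. We may assume $m\le B$, as otherwise the first bound is trivial. Take $p=\widehat p=p^{(m)}$. The input $T=1$ gives $\Pr[w_1\ge m]\le R/m\le1/2$. The input $T=B$ then gives $B/2\le Cm\le C(2R+1)$.

Next take $\widehat p=p^{(1)}$, so that $\mathbb Ew_1\le C$. For $1\le m\le B$, the input $(p^{(m)},B)$ gives $\Pr[w_1<m]\le Sm/B$. Hence
$$C\ge\sum_{m\ge1}\Pr[w_1\ge m]\ge\sum_{m\ge1}(1-Sm/B)^+\ge\frac B{2S}-\frac12.$$
The terms with $m>B$ vanish because $S\geq1$. The last step is the trapezoid inequality for a convex function.

**Part (b), upper bounds.** Note that $c\le r\le s$, and that $X<z$ implies $Y\le z-1$.

*Case 1: $\widehat z\ge r-c$.* Here $\mathbb EX\le B/(2c)+1=s+1$ and $B\Pr[X<z]\le s(z-1)$. By (9), the expected cost is always at most $sz+2\le(s+2)z$.

Suppose $p=\widehat p$. Then $z-1<\widehat M$, so $B\Pr[X<z]\le c(z-1)$. Lemma 4 gives $\mathbb E[X;X\ge M]\le r+2$. By (10), the expected cost is at most
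$$r+2+z+c(z-1)=(r-c)+2+(c+1)z.$$
This is at most $(r+3)z$. If also $T=\widehat T$, then $r-c\le z$, and the cost is at most $(c+4)z$.

*Case 2: $\widehat z<r-c$.* Now $r=B/(4c)$ and $s=2r$. Thus $\mathbb EY\le B/(2r)=2c$, and
$$\mathbb EX\le\widehat z+2c+1\le r+c+1\le s+1.$$
As before, (9) bounds the expected cost by $(s+2)z$.

Suppose $p=\widehat p$. We have
$$X\,\mathbf 1[X\ge M]\le\widehat z+\lceil Y\rceil\,\mathbf 1[\lceil Y\rceil\ge M],$$
and $B/(4r)=B/(2s)=c$. By Lemma 4 and (10), the expected cost is at most
$$\widehat z+c+2+z+B\Pr[X<z].$$
Since $\widehat z+c\le r$ and $B\Pr[X<z]\le r(z-1)$, this is at most $(r+3)z$. If also $T=\widehat T$, then $X\ge\widehat z=z$, and the cost is at most $2z+c+2\le(c+4)z$.

**Part (c).** Given a deterministic algorithm with ratios $C,R,S,U$, take $c=\min(C+1,\sqrt B)$. If $c=C+1$, part (a) gives $B/c\le S\le U$ and $B/c\le R+1$. Otherwise $B/c=c\le C+1$.

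Given a randomized algorithm, take $c=\min(C+1/2,\sqrt{B/2})$. If $c=C+1/2$, part (b) gives $s\le S\le U$ and $r\le R+1/2$. Otherwise $r=s=c\le C+1/2$.

In each case the claim follows from the upper bounds and $C\le R,S,U$. ∎

### A.4 Proof of Corollary 1

The lower bounds on $C(R+1)$ and $C(4R+2)$ each used a single, correctly predicted price sequence. In the stated ranges of $R$ they give
$$\sup_pC_{det}\ge\frac B{R+1}\ge\frac BR-1,\qquad \sup_pC_{rand}\ge\frac B{4R+2}\ge\frac B{4R}-\frac12.$$
For the upper bounds, use Algorithm 3 with $c=\max(1,B/(R-1))$, and Algorithm 4 with $c=\max(1,B/(4(R-3)))$. Both are $R$-robust when $p=\widehat p$. Their consistencies are at most $B/R+3$ and $B/(4R)+8$, respectively. ∎

### A.5 Proof of Theorem 4

Let the pledge sequence $v$ respect $\kappa$. We show by induction that the greedy pledge $w_t$ exists and satisfies $w_t\ge v_t$.

By the induction hypothesis, every $p$ that is alive for $w$ on day $t$ is also alive for $v$. If such a $p$ has $p_t\le v_t$, then $v$ pays $t-1+v_t$ on $(p,T)$ for every $T\ge t$. Hence $v_t$ is safe, and $w_t\ge v_t$.

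If $w$ buys on a given input, its cost is within the budget by safety. If it does not buy, neither does $v$, and both pay $T$. So $w$ respects $\kappa$.

For the explicit test, note that every alive $p$ with $T\ge t$ has $z\ge\mu_t$. For $t\ge2$, equality is attained, for every $T\ge t$, by $p_i=w_i+1$ for $i<t$ and $p_t=0$. Any pledge succeeds on day $t$ against this sequence. For $t=1$ and $w\ge1$, use $p_1=1$ instead. The pledge $w=0$ on day $1$ is safe and passes all four tests.

The first two tests therefore express the targets $U$ and $S$. The last two are the constraints arising from $p=\widehat p$, with $T=t$ and $T=\widehat T$ respectively. ∎

### A.6 Proof of Theorem 5

Write $H=\eta^2$.

**Part (a), deterministic.** If $c\ge H$, apply Lemma 3. Otherwise $c\ge\sqrt B$. By Lemma 2, $\mathrm{Level}(\lfloor c\rfloor)$ then always has ratio at most $\max(c,1+B/c)\le c+1$.

**Part (a), randomized.** Let $\ell=\lceil\widehat z/\eta\rceil$. If the error is at most $\eta$, then $\ell\le z\le\ell H$. Define
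$$Y=Y(c+1,u+1,\ell H),\qquad\nu=\mathbb EY,\qquad j=\lceil\nu/c\rceil,$$
and run $\mathrm{Level}(X)$ with $X=\lceil Y\rceil+j-1$.

Substituting $y=\ell y'$ in the integrals defining $\Phi$ gives $\nu\le\ell\,\Phi(c,u,H)\le\ell c$. So $1\le j\le\ell$. Moreover, $\mathbb EX\le\nu+j$, and $X<z$ holds exactly when $Y\le z-j$.

If the error is at most $\eta$, then $0\le z-j<\ell H$. By (9) and $\nu\le cj$, the expected cost is at most
$$\nu+j+1+(c+1)(z-j)\le(c+1)z+1\le(c+2)z.$$

For arbitrary inputs, note that $B/(2u)\le\Phi(c,u,H)\le c$ and $\nu\le B/(2(c+1))$. Therefore
$$\nu+j\le\nu(1+1/c)+1\le\frac B{2c}+1\le u+1.$$
By (9), the expected cost is at most $u+2+(u+1)(z-1)\le(u+2)z$.

**Part (b).** Take $\widehat p=p^{(\eta)}$ and $\widehat T=B$, so that $\widehat z=\eta$. The input $(p^{(m)},B)$ has error at most $\eta$ for all $1\le m\le\min(H,B)$. The case $m=1$ and Lemma 5 give $\mathbb Ew_1\le C_\eta$.

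Suppose the algorithm is deterministic. If $w_1=B$, then $C_\eta\ge B$ and the claim is trivial. Otherwise put $m=w_1+1\le C_\eta+1$. The ratio on $(p^{(m)},B)$ is at least $B/m$, so $U(C_\eta+1)\ge B$. If $m\le H$, then also $C_\eta(C_\eta+1)\ge B$. If $m>H$, then $C_\eta+1>H$. In both cases $(C_\eta+1,U+1)$ is admissible.

Suppose the algorithm is randomized. Define $\phi(y)=(1-C_\eta y/B)^+$ for $y\le H$, and $\phi(y)=(1-Uy/B)^+$ for $y>H$. Lemma 5 gives $\Pr[w_1\ge m]\ge\phi(m)$ for $1\le m\le B$, and $\phi(m)=0$ for $m>B$. The function $\phi$ is nonincreasing and at most $1$. Hence
$$C_\eta\ge\sum_{m\ge1}\phi(m)\ge\int_0^\infty\phi(y)\,dy-1=\Phi(C_\eta,U,H)-1.$$
Since $\Phi$ is nonincreasing in its first two arguments, $(C_\eta+1,U+1)$ is admissible. ∎

Finally, we derive the randomized formula stated after the theorem. For $u\ge B$ the second integral in $\Phi$ vanishes. Then $\Phi(c,u,H)$ equals $H-cH^2/(2B)$ if $cH\le B$, and $B/(2c)$ otherwise. Solving $\Phi=c$ gives $c=2BH/(2B+H^2)$ when $H^2\le2B$, and $c=\sqrt{B/2}$ otherwise.
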